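# The exact noise threshold of approximately-convex optimization on the ball

Claude

*Autonomous unpublished manuscript*

## Abstract

A function is $\Delta$-approximately convex if it is uniformly within $\Delta$ of a 1-Lipschitz convex function. Li and Risteski showed that the largest $\Delta$ for which such a function can be efficiently minimized over a $d$-dimensional ball, to accuracy $\epsilon$, is $\max\{\epsilon^2/\sqrt d,\epsilon/d\}$ up to logarithmic factors.

We determine the first of these two branches exactly, including the leading constant and the dependence on the number $N$ of queries. On the unit ball, when $\log d\ll\log N\ll d\epsilon^2$ and $\epsilon$ is bounded away from 1, the threshold is
$$
(1+o(1))\,\sqrt{\frac{2\log N}{d}}\cdot\frac{\epsilon^2}{\sqrt{2+\epsilon^2+2\sqrt{1+\epsilon^2-\epsilon^4}}}.
$$
This requires both a new lower bound and new algorithms. The algorithms tolerate more noise than earlier ones by a factor of order $\sqrt{\log N}$, and they extend to well-conditioned bodies. For $\epsilon\gg(\log d)^{5/2}/\sqrt d$, we also show that the problem on the ball is solvable in polynomial *time* if and only if $\Delta=O(\epsilon^2\sqrt{\log d/d})$.

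## 1 Introduction

The values of a convex objective often come from a simulation or an inner solver, and then carry errors that repeated evaluation does not average out. The standard model is a function $\tilde f$ with $|\tilde f-f|\le\Delta$ for an unknown 1-Lipschitz convex $f$. An algorithm evaluates $\tilde f$ at points of a convex body and must find $\tilde x$ with $\tilde f(\tilde x)\le\inf\tilde f+\epsilon$.

Li and Risteski [LR16] located the boundary between polynomial and superpolynomial complexity on the ball to within a factor $\log^2(d/\epsilon)$. Later work narrowed the gap by strengthening the lower bound [PPTG26], while the algorithmic guarantee for $\epsilon\ge d^{-1/2}$ stayed at order $\epsilon^2/\sqrt d$. This leaves two questions. Can a polynomial-time algorithm go beyond $\epsilon^2/\sqrt d$? And how many queries are needed above the boundary?

We answer both. Throughout, logarithms are natural, $a\ll b$ means $a=o(b)$ as $d\to\infty$, and
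$$
\kappa(\epsilon)=\frac{\epsilon^2}{\sqrt{2+\epsilon^2+2\sqrt{1+\epsilon^2-\epsilon^4}}},\qquad 0<\epsilon\le1 .
$$
For small $\epsilon$ we have $\kappa(\epsilon)\sim\epsilon^2/2$. In the range $\log d\ll\log N\ll d\epsilon^2$, our results on the unit ball are as follows.

**Theorem** (Algorithmic upper bound, informal). *If $\Delta\le(1-o(1))\,\kappa(\epsilon)\sqrt{2\log N/d}$, then $N$ queries suffice.*

**Theorem** (Information-theoretic lower bound, informal). *If $\Delta\ge(1+o(1))\,\kappa(\epsilon)\sqrt{2\log N/d}$, then $N$ queries do not suffice.*

In particular, for $\epsilon\to0$ and $\epsilon^2\sqrt{\log d/d}\ll\Delta\ll\epsilon^3$, the query complexity is $\exp\big((2+o(1))\,d\Delta^2/\epsilon^4\big)$. The endpoint $\Delta=\epsilon^3$ is where the two branches of [LR16] meet.

## 2 Prior work

On the algorithmic side, Dyer, Kannan and Stougie [DKS14] analyzed local search for smooth objectives. Belloni, Liang, Narayanan and Rakhlin [BLNR15] used simulated annealing to tolerate $\Delta=O(\epsilon/d)$. Li and Risteski [LR16] tolerate $\Delta\le\epsilon^2/(16348\,\mu\sqrt d)$ on $\mu$-well-conditioned bodies of diameter one, using the gradient estimator of [FKM05]. Two-point methods reach the same order $\epsilon^2/\sqrt d$ with fewer queries [DTTG22].

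Lower bounds begin with Singer and Vondrák [SV15]. The bound of [LR16] applies at $\max\{\epsilon^2/\sqrt d,\epsilon/d\}$ times a factor of order $\log^2(d/\epsilon)$. The closest work to ours, with the best bounds we know of, is by Pasechnyuk-Vilensky, Pavlov, Takáč and Gasnikov [PPTG26, Corollary IV.4(a)]. Let $\epsilon\le1/8$, let $N$ exceed a fixed polynomial, and suppose $\theta_*=\sqrt{2\log(3N+3)/(d-1)}\le1/4$. They place the threshold on the unit ball between
$$
\frac{\epsilon^2}{84\sqrt d}\qquad\text{and}\qquad\frac53\,\theta_*\epsilon^2+\frac43\,\theta_*^2\epsilon .
$$
For $\theta_*\le\epsilon$ these differ by a factor of order $\sqrt{\log N}$. A similar gap appears for highly smooth objectives in [LDT+26]. We move both ends of this interval to $(1+o(1))\theta_*\kappa(\epsilon)$.

Several of our tools are borrowed. Hiding the minimum in a random cone is the method of [LR16], and the support function of a spherical belt is used for that purpose in [PPTG26]. The algorithms use Gaussian smoothing [NS17], truncated importance sampling [Ion08] and exponential weights [FS97]. They also use the idea of working with gradients at nearby points, as in [Gol77, BLO05, LSV18].

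## 3 Overview of results

Let $d\ge2$, let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$, and let $\mathcal K\subseteq\mathbb B$ be a convex body. Section 6 gives the conversion to other normalizations.

**Definition 3.1.** A Borel function $\tilde f:\mathcal K\to\mathbb R$ is *$\Delta$-approximately convex* if $|\tilde f-f|\le\Delta$ for some 1-Lipschitz convex $f$ on $\mathcal K$. An algorithm may query $\tilde f$ only in $\mathcal K$. It *succeeds* if it outputs $\tilde x\in\mathcal K$ with $\tilde f(\tilde x)\le\inf_{\mathcal K}\tilde f+\epsilon$. It *solves the problem* if it succeeds with probability at least $2/3$ on every such $\tilde f$.

**Theorem 3.1** (Information-theoretic lower bound). *Let $\epsilon,\theta>0$ satisfy $\epsilon+2\theta\le1$, and let $\Delta\ge\theta\,\kappa(\epsilon+2\theta)$. For every randomized algorithm making at most $N$ queries, there is a $\Delta$-approximately convex function on $\mathbb B$ on which it succeeds with probability at most $2(N+1)e^{-d\theta^2/2}$.*

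**Definition 3.2.** The body $\mathcal K$ is *$\mu$-rounded* if $\mathcal K=\mathcal K_0+\mu^{-1}\mathbb B$ for a compact convex set $\mathcal K_0$.

The ball has $\mu=1$ and $\mathcal K_0=\{0\}$. The $\mu$-well-conditioning assumption of [LR16] bounds the principal curvatures of $\partial\mathcal K$ by $\mu$. By Blaschke's rolling theorem [Sch14, §3.2], a convex body with $C^2$ boundary and this curvature bound is $\mu$-rounded.

Running time counts queries, real arithmetic operations, Gaussian samples and projections onto $\mathcal K_0$. One such projection yields the projection onto any set $\mathcal K_0+t\mathbb B$.

In the next two theorems, $\epsilon\in(0,1]$ and $k\ge\log d$, and with an absolute constant $C$,
$$
\theta=\sqrt{2k/d},\qquad N_k=\exp\big(k+C\sqrt{k\log d}\big).
$$

**Theorem 3.2** (Algorithmic upper bound). *For every $\eta\in(0,1)$ there is $c>0$ such that the following holds. Suppose $\theta\le c\epsilon$, and suppose that either $\mathcal K=\mathbb B$, or $\mathcal K$ is $\mu$-rounded with $\mu\epsilon\le c$.*

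1. *If $\Delta\le(1-\eta)\theta\kappa(\epsilon)$, the problem can be solved with $N_k$ queries.*
2. *If in addition $\theta\le c\epsilon^3$ and $k\theta\le c\epsilon$, it can be solved in time $N_k$.*
3. *If $\Delta\le\frac12(1-\eta)\theta\kappa(\epsilon)$ and $k^2\theta\le c\epsilon$, it can be solved in time $N_k$.*

So the factor $1/\mu$ of [LR16] disappears for $\mu\le c/\epsilon$. For larger $\mu$ we have a version without the sharp constant.

**Theorem 3.3** (Algorithmic upper bound, large $\mu$). *There is an absolute constant $c_0>0$ such that the following holds. If $\mathcal K$ is $\mu$-rounded with $\mu\le d$, $\theta\le c_0\epsilon$, and $\Delta\le c_0\theta\epsilon\min\{\epsilon,1/\mu\}$, then the problem can be solved with $N_k$ queries. If also $k^2\theta\le c_0\epsilon$, it can be solved in time $N_k$.*

We use three facts about $\kappa=\kappa(\epsilon)$. It is the solution in $(0,1/\sqrt5]$ of
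$$
\epsilon^2=\kappa^2+2\kappa\sqrt{1-\kappa^2},\tag{1}
$$
as one sees by solving $5\kappa^4-(2\epsilon^2+4)\kappa^2+\epsilon^4=0$. It satisfies $\epsilon^2/3\le\kappa\le\epsilon^2/2$. Finally, $\log(\kappa(\epsilon)/\epsilon^2)$ is Lipschitz, so changing $\epsilon$ by a factor $1+O(\eta)$ changes $\kappa$ by a factor $1+O(\eta)$.

**Corollary 3.4.** *Let $\mathcal K=\mathbb B$ and $d\to\infty$, with $\epsilon$ bounded away from 1.*

- *(a) If $\log d\ll\log N\ll d\epsilon^2$, the supremum of the $\Delta$ for which $N$ queries suffice is $(1+o(1))\kappa(\epsilon)\sqrt{2\log N/d}$.*
- *(b) If $\epsilon^2\sqrt{\log d/d}\ll\Delta\ll\epsilon^3$, the query complexity is $\exp\big((1+o(1))\,d\Delta^2/(2\kappa(\epsilon)^2)\big)$.*
- *(c) If $\epsilon\gg\sqrt{\log d/d}$, polynomially many queries suffice if and only if $\Delta=O(\epsilon^2\sqrt{\log d/d})$. If $\epsilon\gg(\log d)^{5/2}/\sqrt d$, the same holds for polynomial time.*

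*Proof.* Theorem 3.1 with $\theta^2=2\log(4N+4)/d$ gives the negative parts of (a) and (c). For the positive part of (a), use Theorem 3.2(1) with $k=(1-\eta)\log N$ and arbitrarily small $\eta$. For that of (c), use parts 1 and 3 of Theorem 3.2 with $k$ a large constant times $\log d$. For (b), apply (a) with $\log N=(1\pm\eta)d\Delta^2/(2\kappa(\epsilon)^2)$. ∎

### 3.1 Proof techniques

Both bounds rest on one principle: *at distance $\rho$ from a point, $e^k$ queries can detect a slope of $\Delta/(\theta\rho)$, and no smaller slope.*

For the lower bound, we build a convex function whose slope toward a hidden direction is just undetectable at all relevant radii simultaneously.

For the upper bound, we must first attain this precision. The usual gradient estimator has bias of order $\Delta\sqrt d/\rho$, however many samples are averaged. We use the fact that about $e^k$ Gaussian samples also represent every translate of the Gaussian by up to $\theta\rho$. This gives finite differences of that length in all directions at once, and we give two procedures that turn this information into a single vector. We then average these vectors over many radii with weights proportional to $\rho^{-2}\,d\rho$. This weighting produces the same constant as the lower bound.

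## 4 Information-theoretic lower bound

We construct convex functions $f_w$, indexed by unit vectors $w$, that are close to one radial function $G$ outside the cone
$$
\mathcal A_w=\{x:|\langle x,w\rangle|>\theta\|x\|\}.
$$

### 4.1 The family $\{f_w\}$

In this section put
$$
\epsilon_1=\epsilon+2\theta,\qquad \kappa=\kappa(\epsilon_1),\qquad s_0=\frac{\kappa}{\epsilon_1},\qquad A=\frac\kappa2+\sqrt{1-\kappa^2}=\frac{\epsilon_1^2}{2\kappa}.
$$
The last equality is (1).

**Construction 4.1.** For $s\in[s_0,1]$ let $p_s=A-\kappa/(2s^2)$ and $a_s=\kappa/s$. Define
$$
\Phi(r,t)=\max_{s\in[s_0,1]}(p_sr+a_st),\qquad n_w(x)=\max\{\langle u,x\rangle:u\in\mathbb B,\ |\langle u,w\rangle|\le\theta\},
$$
$$
f_w(x)=\frac{\Phi\big(n_w(x),\,1-\langle w,x\rangle\big)}{1+\theta},\qquad G(x)=\frac{\Phi(\|x\|,1)}{1+\theta}.
$$
Let $\tilde f_w=f_w$ on $\mathbb B\cap\mathcal A_w$, and $\tilde f_w=G$ on the rest of $\mathbb B$.

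**Lemma 4.1.** *The function $f_w$ is convex and 1-Lipschitz, and $G(x)>\tilde f_w(w)+\epsilon$ for all $x$.*

*Proof.* We have $(p_{s_0},a_{s_0})=(0,\epsilon_1)$ and $(p_1,a_1)=(\sqrt{1-\kappa^2},\kappa)$. Since $p_s$ increases with $s$, it is nonnegative. Since $p_s^2+a_s^2$ is a convex function of $s^{-2}$, it is at most 1 on $[s_0,1]$.

Hence $(1+\theta)f_w$ is a maximum of affine functions with gradients $p_su-a_sw$, where
$$
\|p_su-a_sw\|^2\le p_s^2+a_s^2+2\theta p_sa_s\le1+\theta .
$$
This proves the first claim.

As $n_w(w)=\theta$, we have $\tilde f_w(w)=f_w(w)\le\theta/(1+\theta)$. Taking $s=s_0$ gives $G\ge\epsilon_1/(1+\theta)$. The difference is at least $(\epsilon+\theta)/(1+\theta)>\epsilon$. ∎

**Proposition 4.2.** *The function $\tilde f_w$ is $\theta\kappa$-approximately convex.*

*Proof.* Let $x\in\mathbb B\setminus\mathcal A_w$ and $r=\|x\|$. If $r=0$, then $f_w(x)=G(x)$. Otherwise $u=x/r$ is admissible in the definition of $n_w$, so $n_w(x)=r$.

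Let $|t-1|\le\theta$. The derivative of $p_sr+a_st$ in $s$ is $\kappa(r-st)/s^3$, so the maximizing $s$ is the point of $[s_0,1]$ nearest to $r/t$. As $r\le1$, this point is at least $r/(1+\theta)$. Thus $\Phi(r,\cdot)$ is $(1+\theta)\kappa/r$-Lipschitz on $[1-\theta,1+\theta]$. Since $|\langle w,x\rangle|\le\theta r$, we get $|f_w(x)-G(x)|\le\theta\kappa$. ∎

### 4.2 Putting everything together

*Proof of Theorem 3.1.* Choose $w$ uniformly from the unit sphere. The spherical cap bound [Bal97, Lemma 2.2] gives $\Pr[x\in\mathcal A_w]\le2e^{-d\theta^2/2}$ for each fixed $x$.

Fix the random choices of the algorithm and run it on $G$, for at most $N$ queries. Its queries and output are at most $N+1$ points that do not depend on $w$. If none of them lies in $\mathcal A_w$, the run on $\tilde f_w$ is identical, and it fails by Lemma 4.1. So the success probability, averaged over $w$ and the random choices, is at most $2(N+1)e^{-d\theta^2/2}$. The same bound therefore holds for some fixed $w$. By Proposition 4.2, $\tilde f_w$ is $\Delta$-approximately convex. ∎

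## 5 Algorithmic upper bound

We take $\eta$ below a small absolute constant, and then $c$ sufficiently small in terms of $\eta$. Constants in $O(\cdot)$ are absolute. Since $d^{-1/2}\le\theta\le c\epsilon$, we have
$$
d\ge c^{-2},\qquad \epsilon\ge d^{-1/2},\qquad k\le c^2d .
$$
In particular, factors that depend only on $\eta$ can be absorbed into $d^{O(1)}$.

Extend $f$ to the convex 1-Lipschitz function $y\mapsto\min_{x\in\mathcal K}(f(x)+\|x-y\|)$ on $\mathbb R^d$, and set $\tilde f=f$ outside $\mathcal K$. We first analyze an idealized run with access to this extension. The real algorithm aborts if it needs a value outside $\mathcal K$, and we will show that this is unlikely. After subtracting one queried value from $f$ and $\tilde f$, we may assume $|\tilde f(y)|\le3+\|y\|$.

Write $Z$ for a standard Gaussian vector, and let
$$
F(y,\rho)=\mathbb E f\big(y+\rho Z/\sqrt d\big).
$$
This function is jointly convex. By Jensen's inequality and Cauchy–Schwarz, for all $y,y'$,
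$$
f(y)\le F(y,\rho)\le f(y')+\sqrt{\|y-y'\|^2+\rho^2}.\tag{2}
$$

### 5.1 The main lemma

Fix $x\in\mathbb B$, $\rho\in[d^{-2},1]$ and $\delta\in[\eta^3\rho,1]$. Put
$$
\sigma=\rho/\sqrt d,\qquad h=(1-\eta)\theta\rho,\qquad\tau=\eta\epsilon,\qquad\zeta=2\theta\epsilon\delta/\eta^2 .
$$
Then
$$
h=(1-\eta)\sigma\sqrt{2k},\qquad h\le\tau\delta,\qquad h\tau\le\zeta/2,\qquad\zeta\le\delta .\tag{3}
$$
All these parameters are at least $d^{-4}$. Let $H=F(\cdot,\rho)$ and $\tilde H(y)=\mathbb E\tilde f(y+\sigma Z)$. Then $H$ is smooth, convex and 1-Lipschitz, and $|\tilde H-H|\le\Delta$.

We say that a vector $g$ has *bias at most $b$* if
$$
H(y)\ge H(x)+\langle g,y-x\rangle-b\|y-x\|-7\delta\qquad\text{for all }y\in\mathbb R^d.\tag{4}
$$

**Lemma 5.1** (Main, algorithm). *Suppose $\Delta\le\zeta/4$. In each of the following cases, a procedure with $\exp(k+O(\sqrt{k\log d}))$ queries returns a random vector $g$ with $\|g\|\le d^{O(1)}$ and the stated guarantee.*

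1. *In general, $\mathbb Eg$ has bias at most $\Delta/h+C_0\tau$.*
2. *If $\theta\le c\epsilon^3$ and $k\theta\le c\epsilon$, the same holds, and the bound on queries also bounds the running time.*
3. *If $k^2\theta\le c\epsilon$, then $\mathbb Eg$ has bias at most $2\Delta/h+C_0\tau$, and the bound on queries also bounds the running time.*

*Here $C_0$ is an absolute constant. Each query is distributed as $y+\sigma Z$, where $\|y-x\|\le4\delta$ and $Z$ is independent of $y$.*

We deduce the theorems from this lemma first, and prove it in Sections 5.3 and 5.4.

### 5.2 Gradient descent with many radii

Let $\kappa=\kappa(\epsilon)$ and $r=1/\mu$, and set
$$
\delta=\eta^2\epsilon,\qquad\mathcal K'=\mathcal K_0+(r-6\delta)\mathbb B,\qquad\nu=\frac{\kappa}{\sqrt{1-\kappa^2}}\le\min\{\tfrac12,\epsilon^2\}.
$$
Since $\mathcal K'+6\delta\mathbb B=\mathcal K$, we have $\mathcal K'\subseteq(1-6\delta)\mathbb B$.

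Let $s_0=\kappa/\epsilon\in[\epsilon/3,\epsilon/2]$ and $\bar s=\min\{1,\epsilon/\eta\}$. Define $s_{j+1}=\min\{(1+\eta)s_j,\bar s\}$, stopping at $s_J=\bar s$. The weights
$$
\lambda_j=s_0\Big(\frac1{s_j}-\frac1{s_{j+1}}\Big)\quad(j<J),\qquad\lambda_J=(1-\nu)\frac{s_0}{\bar s}
$$
are positive and have sum at most 1. Finally, define the concave increasing function
$$
\Psi(U)=\Big(\frac{\kappa}{1-\eta}\sum_{j=0}^J\frac{\lambda_j}{s_j}+C_0\tau\Big)\sqrt U+s_0\sqrt{1+\nu^2U/\bar s^2}.
$$

---

**Algorithm 1**

1. Choose any $x_1\in\mathcal K'$.
2. For $t=1,\dots,T$:
   - Let $R_t=\sqrt{(1-5\delta)^2-\|x_t\|^2}$.
   - For $j=0,\dots,J$, obtain $g_{t,j}$ from Lemma 5.1 at $x_t$ with radius $R_ts_j$.
   - Let $\bar g_t=\sum_j\lambda_jg_{t,j}+2\Psi'(1)\,x_t/R_t^2$.
   - Let $x_{t+1}$ be the projection of $x_t-2\bar g_t/(M\sqrt T)$ onto $\mathcal K'$.
3. Output $\bar x=\frac1T\sum_tx_t$.

---

Note that $\delta\le R_t^2\le1$. Hence all radii lie in $[d^{-2},\min\{1,\delta/\eta^3\}]$, as Lemma 5.1 requires, and $\|\bar g_t\|\le M$ for a known $M=d^{O(1)}$. We take $T=\lceil(2M/\tau)^2\rceil$.

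*Proof of Theorem 3.2.* Assume $\Delta\le\theta\kappa$ in cases 1 and 2, and $\Delta\le\theta\kappa/2$ in case 3. We show how to reach accuracy $(1+O(\eta))\epsilon$. The theorem then follows by decreasing $\epsilon$ by a factor $1+O(\eta)$ and renaming $\eta$.

We have $\Delta\le\theta\epsilon^2/2=\zeta/4$, so Lemma 5.1 applies. In all three cases the bias at radius $\rho$ is at most $\kappa/((1-\eta)\rho)+C_0\tau$.

*Step 1: one iteration.* Let $x^*$ minimize $f$ on $\mathcal K'$. Condition on the past and drop the index $t$. Write
$$
v=x^*-x,\qquad\rho_j=Rs_j,\qquad\phi_j=F(x,\rho_j)-f(x^*),
$$
$$
q_j=-\langle\mathbb Eg_j,v\rangle+\Big(\frac{\kappa}{(1-\eta)\rho_j}+C_0\tau\Big)\|v\|.
$$
By (4), for every $a\ge0$,
$$
\phi_j\le F(x+av,\rho_j)-f(x^*)+aq_j+7\delta .
$$
For $j<J$ take $a=1-s_j/s_{j+1}$. Then $(x+av,\rho_j)=a(x^*,0)+(1-a)(x,\rho_{j+1})$, so joint convexity gives
$$
\frac{s_0}{s_j}\phi_j\le\frac{s_0}{s_{j+1}}\phi_{j+1}+\lambda_jq_j+7\delta\frac{s_0}{s_j}.
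$$
For $j=J$ take $a=1-\nu$ and use (2):
$$
\frac{s_0}{\bar s}\phi_J\le\frac{s_0}{\bar s}\sqrt{\nu^2\|v\|^2+R^2\bar s^2}+\lambda_Jq_J+7\delta\frac{s_0}{\bar s}.
$$
Add these inequalities. Since $\sum_js_0/s_j=O(1/\eta)$, $R\le1$ and $f(x)-f(x^*)\le\phi_0$, we obtain
$$
f(x)-f(x^*)\le-\Big\langle\sum_j\lambda_j\mathbb Eg_j,\,v\Big\rangle+\Psi\big(\|v\|^2/R^2\big)+O(\eta\epsilon).
$$
Now $\|v\|^2=\|x^*\|^2-\|x\|^2-2\langle x,v\rangle\le R^2-2\langle x,v\rangle$. As $\Psi$ is concave and increasing,
$$
\Psi(\|v\|^2/R^2)\le\Psi(1)-2\Psi'(1)\langle x,v\rangle/R^2 .
$$
Therefore
$$
f(x)-f(x^*)\le\langle\mathbb E\bar g,\,x-x^*\rangle+\Psi(1)+O(\eta\epsilon).\tag{5}
$$

*Step 2: the constant.* We have $\sum_{j<J}\lambda_j/s_j\le(1+\eta)s_0\int_{s_0}^{\bar s}s^{-3}ds$ and $\kappa/s_0=\epsilon$. Hence
$$
\Psi(1)\le\frac\epsilon2+s_0\Big[\frac{\kappa}{\bar s^2}\Big(\frac12-\nu\Big)+\sqrt{1+\nu^2/\bar s^2}\Big]+O(\eta\epsilon).
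$$
If $\bar s=1$, the bracket equals $\kappa/2+\sqrt{1-\kappa^2}$, which is $\epsilon^2/(2\kappa)$ by (1). Its product with $s_0$ is then $\epsilon/2$. If $\bar s=\epsilon/\eta$, the bracket is $1+O(\eta^2)$, and $s_0\le\epsilon/2$. In both cases $\Psi(1)\le(1+O(\eta))\epsilon$.

*Step 3: convergence.* Expanding $\|x_{t+1}-x^*\|^2$ and summing over $t$ gives the usual bound
$$
\frac1T\sum_t\langle\bar g_t,x_t-x^*\rangle\le\frac{2M}{\sqrt T}\le\tau .
$$
Also $f(x^*)\le\min_{\mathcal K}f+6\delta$. With (5) and convexity, this yields
$$
\mathbb Ef(\bar x)-\min_{\mathcal K}f\le(1+O(\eta))\epsilon .
$$
By Markov's inequality, with probability at least $\eta/2$ the error is at most $1+\eta$ times this bound. Run Algorithm 1 independently $\lceil4/\eta\rceil$ times, and keep the output with the least value of $\tilde f$. Since $2\Delta\le\eta\epsilon$, with probability at least $1-e^{-2}$ this value is at most $\inf_{\mathcal K}\tilde f+(1+O(\eta))\epsilon$. There are $d^{O(1)}$ calls to Lemma 5.1, so the total cost is at most $N_k$.

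*Step 4: the queries lie in $\mathcal K$.* For an iterate $x$, choose $x_0\in\mathcal K_0$ with $\|x-x_0\|\le r-6\delta$. Every radius $\rho$ used at $x$ satisfies
$$
\|x-x_0\|^2+\rho^2\le(r-5\delta)^2.\tag{6}
$$
For the ball, this is the inequality $\rho\le R$. When $\mu\epsilon\le c$, it follows from
$$
\rho^2\le\epsilon^2/\eta^2\le\delta r\le(r-5\delta)^2-(r-6\delta)^2 .
$$
By (6), $\mathbb E\|x-x_0+\sigma Z\|\le r-5\delta$. A query $y+\sigma Z$ with $\|y-x\|\le4\delta$ can leave $x_0+r\mathbb B\subseteq\mathcal K$ only if this norm exceeds its mean by $\delta$. By Gaussian concentration, this has probability at most $e^{-\delta^2/(2\sigma^2)}\le e^{-\eta^6d/2}$.

There are $e^{O(k)}\le e^{O(c^2d)}$ queries, so the real algorithm aborts with probability at most $1/10$. It therefore succeeds with probability at least $1-e^{-2}-1/10>2/3$. ∎

*Proof of Theorem 3.3.* Take $\eta$ to be a small absolute constant. Use the single radius $\rho=\delta=\eta^2\min\{\epsilon,r\}\ge d^{-2}$, and define $\mathcal K'$ with this $\delta$. Let $\bar g_t$ be the output of Lemma 5.1, case 1 or case 3.

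For $c_0\le\eta^3$ we have $\Delta\le\eta\theta\epsilon\delta\le\zeta/4$, and the bias is $O(\eta\epsilon)$. By (2) and (4),
$$
f(x)-f(x^*)\le\langle\mathbb E\bar g,x-x^*\rangle+O(\eta\epsilon).
$$
Inequality (6) holds because $\rho=\delta$. Steps 3 and 4 now give accuracy $O(\eta\epsilon)\le\epsilon$. ∎

### 5.3 Proof of Lemma 5.1: the query bound

Both procedures rely on the following change of measure. For $\pi\in(0,1)$ let
$$
\Lambda(\pi)=\exp\big(k+2\sqrt{k\log(1/\pi)}\big).
$$
Let $L_a(z)=e^{\langle a,z\rangle-\|a\|^2/2}$ be the density of $Z+a$ relative to $Z$.

**Lemma 5.2.** *If $\|a\|\le\sqrt{2k}$, then $\Pr[L_a(Z+a)>\Lambda(\pi)]\le\pi$. Consequently, for every Borel set $S$,*
$$
\Pr[Z+a\in S]\le\Lambda(\pi)\Pr[Z\in S]+\pi .
$$

*Proof.* The variable $\log L_a(Z+a)=\|a\|^2/2+\langle a,Z\rangle$ is Gaussian, with mean at most $k$ and variance at most $2k$. The Gaussian tail bound gives the first claim. For the second, split $S$ according to whether $L_a\le\Lambda(\pi)$. ∎

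We now prove case 1. If $\Delta\ge h$, return $g=0$, which has bias at most 1. Otherwise put $\beta=h/\delta\le\tau$, and for unit vectors $v$ define
$$
D_z(v)=\frac{\tilde H(x+z+hv)-\tilde H(x+z-hv)}{2h}\in[-2,2].
$$

**Estimating all directions from one batch.** Given $z$ with $\|z\|\le2\delta$, let $\pi=(h\beta)^2$, $\Lambda=\Lambda(\pi)$ and $n=\lceil\Lambda/\pi\rceil$. Query $x+z+\sigma Z_i$ for independent $Z_1,\dots,Z_n$. For $a=\pm hv/\sigma$, estimate $\tilde H(x+z\pm hv)$ by
$$
\frac1n\sum_i\min\{L_a(Z_i),\Lambda\}\,\tilde f(x+z+\sigma Z_i).
$$
We have $\mathbb E\tilde f(x+z+\sigma(Z+a))^2=O(1)$. By Lemma 5.2 and Cauchy–Schwarz, truncation changes the mean by $O(\sqrt\pi)$. Since $\min\{L_a,\Lambda\}^2\le\Lambda L_a$, the variance is $O(\Lambda/n)=O(\pi)$.

Taking differences and clipping to $[-2,2]$ gives estimates $\hat D_z(v)$, all from the same batch, with
$$
\mathbb E|\hat D_z(v)-D_z(v)|=O(\beta)\qquad\text{for each }v.\tag{7}
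$$

The function $D_z$ need not be close to linear in $v$. The next lemma supplies the one consequence of linearity that we need.

**Lemma 5.3.** *Let $p$ be a finitely supported distribution on unit vectors whose mean has norm at most $\beta$. Without making any queries, one can sample a vector $z$ with $\|z\|\le2\delta$ such that $|\mathbb E_z\mathbb E_{v\sim p}D_z(v)|\le64\beta$.*

*Proof.* Let $S_j=h(v_1+\dots+v_j)$ with independent $v_i\sim p$, and let $m=\lfloor1/(8\beta^2)\rfloor$. Let $I$ be the smaller of $m$ and the first $j$ with $\|S_j\|>\delta$.

For $j\le m$ we have $\|\mathbb ES_j\|\le mh\beta\le\delta/8$. Kolmogorov's maximal inequality gives
$$
\Pr\Big[\max_{j\le m}\|S_j-\mathbb ES_j\|>\delta/2\Big]\le\frac{4mh^2}{\delta^2}\le\frac12 .
$$
So $\mathbb EI\ge m/2\ge1/(32\beta^2)$.

The occupation measure $\chi(\cdot)=\sum_{j\ge0}\Pr[j<I,\ S_j\in\cdot\,]/\mathbb EI$ is a probability measure on $\delta\mathbb B$. Let $\psi$ be any function within $\Delta$ of a 1-Lipschitz function. The step $v_{j+1}$ is independent of $(S_j,\mathbf 1_{j<I})$, so the increments telescope:
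$$
\big|\mathbb E_{z\sim\chi,\,v\sim p}[\psi(z+hv)-\psi(z)]\big|=\frac{|\mathbb E\psi(S_I)-\psi(0)|}{\mathbb EI}\le32\beta^2(\delta+h+2\Delta)\le64\beta h .
$$
Take $z=z_1-z_2$ with independent $z_1,z_2\sim\chi$. Apply the last bound to $\psi=\tilde H(x-z_2+\cdot)$ conditionally on $z_2$, and to $\psi=\tilde H(x+z_1-\cdot)$ conditionally on $z_1$. For both signs we get
$$
\big|\mathbb E[\tilde H(x+z\pm hv)-\tilde H(x+z)]\big|\le64\beta h .
$$
Subtracting and dividing by $2h$ proves the lemma. ∎

**The procedure.** Let $\mathcal V$ be a $\beta^2$-net of the unit sphere, with $\log|\mathcal V|=O(d\log d)$. Run exponential weights on $\mathcal V$ for $T'$ rounds. In round $t$, let $p_t$ be the current distribution and $\bar v_t$ its mean.

- If $\|\bar v_t\|>\beta$, set $z_t=0$ and $g_t=-(2/\beta)\,\bar v_t/\|\bar v_t\|$.
- Otherwise, set $g_t=0$ and sample $z_t$ by Lemma 5.3.

Using a fresh batch, assign to each $v\in\mathcal V$ the loss $\hat D_{z_t}(v)-\langle g_t,v\rangle$. After the last round, return $g=\frac1{T'}\sum_tg_t$.

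**Analysis.** For any sequence of losses bounded by $4/\beta$, exponential weights has average regret $O(\beta^{-1}\sqrt{\log|\mathcal V|/T'})$ [FS97]. This is at most $\beta$ for some $T'=d^{O(1)}$, so the number of queries is as claimed.

In a round of the first kind, the mean loss under $p_t$ is at least $-2+2=0$. In a round of the second kind, its expectation is at least $-O(\beta)$, by Lemma 5.3 and (7). The regret bound therefore shows that every $v\in\mathcal V$ has expected average loss at least $-O(\beta)$. Using (7) again, and then the mean value theorem for $H$,
$$
\langle\mathbb Eg,v\rangle\le\sup_{\|z\|\le2\delta}D_z(v)+O(\beta)\le\max_{\|y'-x\|\le3\delta}\langle\nabla H(y'),v\rangle+\frac\Delta h+O(\beta).
$$
Since $\|g\|\le2/\beta$ and $\|\nabla H\|\le1$, the inequality between the outer terms extends from the net to all unit vectors $v$.

Finally, let $y=x+tv$ with $t\ge0$, and let $y'$ attain the maximum above. Then
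$$
H(y)\ge H(y')+\langle\nabla H(y'),y-y'\rangle\ge H(x)+t\langle\nabla H(y'),v\rangle-6\delta .
$$
So $\mathbb Eg$ has bias at most $\Delta/h+O(\tau)$. This proves case 1. ∎

### 5.4 Proof of Lemma 5.1: the time bounds

The net above has exponential size. We now replace it by directions read off from sampled gradients and Hessians.

Let $\sigma_1=\eta\sigma$ and $\sigma_2=\sqrt{1-\eta^2}\,\sigma$, so that $h\le\sigma_2\sqrt{2k}$. Put $\tilde H_1(y)=\mathbb E\tilde f(y+\sigma_1Z)$, and define $H_1$ from $f$ in the same way. Then $\tilde H(y)=\mathbb E\tilde H_1(y+\sigma_2Z)$, and
$$
\nabla\tilde H_1(y)=\frac{\mathbb E[\tilde f(y+\sigma_1Z)Z]}{\sigma_1},\qquad\nabla^2\tilde H_1(y)=\frac{\mathbb E[\tilde f(y+\sigma_1Z)(ZZ^\top-\mathrm{Id})]}{\sigma_1^2}.
$$
For symmetric $W$ we have $\operatorname{Var}(Z^\top WZ)=2\|W\|_F^2$. Cauchy–Schwarz therefore gives
$$
\|\nabla\tilde H_1-\nabla H_1\|\le\frac{\Delta}{\sigma_1},\qquad\|\nabla^2\tilde H_1-\nabla^2H_1\|_F\le M_2:=\frac{\sqrt2\Delta}{\sigma_1^2}.\tag{8}
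$$
Similarly, $\|\nabla\tilde H-\nabla H\|\le\Delta/\sigma$.

By medians of means, a value, gradient or Hessian of $\tilde H$ or $\tilde H_1$ can be estimated in time $d^{O(1)}$ with failure probability $e^{-d}$. We ask for accuracy $\iota=d^{-10}$ in the Euclidean or Frobenius norm. This applies at points of norm $O(1)$, and each sample point below has such a norm except with probability $e^{-d}$. Using Jacobi's method, we may take each Hessian estimate to be given as $\sum_j\xi_ju_ju_j^\top$ with orthonormal $u_j$.

Define
$$
P(y)=\tilde H(y)-\frac{\|y-x\|^2}{2\delta},\qquad\ell=\sqrt{\delta\zeta}\le\delta,\qquad\omega=4\sqrt{\zeta/\delta}=O\big(\sqrt{\theta\epsilon}/\eta\big),\qquad\pi=\omega/8 .
$$
Since $\theta\le c\epsilon$, we have $\omega\le\tau$.

---

**Algorithm 2**

Start from $z=x$, and repeat the following round.

1. Let $g=(z-x)/\delta$. Draw $n=\lceil d\Lambda(\pi)/\pi\rceil$ independent points $y_i=z+\sigma_2Z_i$.
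2. Estimate $\nabla\tilde H(z)-g$, and estimate $\nabla\tilde H_1(y_i)-g$ and $\nabla^2\tilde H_1(y_i)$ for all $i$.
3. Let $\mathcal U$ consist of the directions of the nonzero estimated vectors and the eigenvectors $u_j$ of the estimated Hessians, all as unit vectors and with both signs.
4. If for some $u\in\mathcal U$ the estimate of $P(z+\ell u)-P(z)$ is at least $\zeta$, move to $z+\ell u$. Otherwise stop and return $g$.

Return 0 instead if $\|z-x\|$ ever exceeds $3\delta$, or if more than $2\delta/\zeta$ moves are made.

---

The running time and the distribution of the queries are as claimed, and the output has norm at most 3. There are $e^{O(k)}\le e^{d/4}$ estimates, so all are accurate except with probability $e^{-d/2}$. We work on this event.

**Termination.** Every move increases $P$ by at least $\zeta/2$. Since $2\Delta\le\delta/2$,
$$
P(y)-P(x)\le\|y-x\|-\frac{\|y-x\|^2}{2\delta}+\frac\delta2 .
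$$
The right side is at most $\delta$, and it is negative for $\|y-x\|\ge3\delta$. So the algorithm stops in step 4.

At that moment $P(z+\ell u)-P(z)\le3\zeta/2$ for all $u\in\mathcal U$. Hence
$$
H(z+\ell u)-H(z)\le\ell\langle g,u\rangle+5\zeta/2 .
$$
Let $\partial_\zeta H(z)$ be the set of $\gamma$ such that $H(y)\ge H(z)+\langle\gamma,y-z\rangle-\zeta$ for all $y$. It is a compact convex subset of $\mathbb B$ that contains $\nabla H(z)$. As $\mathcal U=-\mathcal U$, the last display gives
$$
|\langle\gamma-g,u\rangle|\le4\zeta/\ell=\omega\qquad\text{for all }\gamma\in\partial_\zeta H(z),\ u\in\mathcal U.\tag{9}
$$

**The error direction.** In any round, let $\gamma$ be the point of $\partial_\zeta H(z)$ nearest to $g$, and let $b=\|g-\gamma\|\le4$. Our goal is to bound $b$ in the final round, so we need only consider rounds with $b>\Delta/h+\tau$. In such a round put $v=(g-\gamma)/b$ and $\alpha=\omega/b$. Then
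$$
2\pi\le\alpha\le\omega/\tau\le1,\qquad\alpha\Delta\le\omega h.\tag{10}
$$
Let $M_1=4+\Delta/\sigma_1$. By (8) and convexity of $H_1$, every $y$ satisfies $\|\nabla\tilde H_1(y)-g\|\le M_1$ and $v^\top\nabla^2\tilde H_1(y)v\ge-M_2$. Call $y$ *good* if
$$
|\langle\nabla\tilde H_1(y)-g,v\rangle|\le\alpha M_1+2\iota\qquad\text{and}\qquad v^\top\nabla^2\tilde H_1(y)v\ge-\alpha M_2-2\iota .
$$

We claim that if the round is final, then every $y_i$ is good. By (9), $|\langle v,u\rangle|\le\alpha$ for all $u\in\mathcal U$, and this gives the first condition. For the second, the estimated Hessian $\sum_j\xi_ju_ju_j^\top$ is within Frobenius distance $M_2+\iota$ of a positive semidefinite matrix. So its negative eigenvalues have Euclidean norm at most $M_2+\iota$, and
$$
\sum_j\xi_j\langle v,u_j\rangle^2\ge-\alpha\sum_{\xi_j<0}|\xi_j|\,|\langle v,u_j\rangle|\ge-\alpha(M_2+\iota).
$$
This proves the claim.

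The set of good points is determined by $z$, before the $y_i$ are drawn. If $z+\sigma_2Z$ fails to be good with probability above $\pi/\Lambda(\pi)$, then all the $y_i$ are good with probability at most $e^{-d}$. There are $d^{O(1)}$ rounds. After discarding an event of probability $d^{O(1)}e^{-d}$, we may thus assume that in the final round $z+\sigma_2Z$ fails to be good with probability at most $\pi/\Lambda(\pi)$.

By Lemma 5.2, for every $|t|\le h$, the point $z+tv+\sigma_2Z$ then fails to be good with probability at most $2\pi\le\alpha$. Define
$$
\psi(t)=H(z+tv)-H(z)-t\langle g,v\rangle,
$$
and define $\tilde\psi$ from $\tilde H$ in the same way. Averaging over $Z$ gives
$$
|\tilde\psi'(t)|\le2\alpha M_1+2\iota,\qquad\tilde\psi''(t)\ge-2\alpha M_2-2\iota\qquad(|t|\le h).\tag{11}
$$

**Case 2: the gradients control $\tilde\psi$.** By (3) and (10),
$$
\frac{\alpha M_1}{\tau}\le\frac{4\omega}{\tau^2}+\frac{\omega\sqrt{2k}}{\eta\tau}=O\Big(\eta^{-3}\big(\sqrt{\theta/\epsilon^3}+\sqrt{k\theta/\epsilon}\big)\Big).
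$$
For small $c$, (11) gives $|\tilde\psi'|\le\tau/2$ on $[-h,h]$.

**Case 3: the Hessians control $\tilde\psi$.** Apply (9) with $\gamma$ replaced by $\nabla H(z)$, and with $u$ the direction of the estimate of $\nabla\tilde H(z)-g$. It shows that this estimate has norm at most $\omega+\Delta/\sigma+\iota$. Since $|\langle v,u\rangle|\le\alpha$, (10) gives
$$
|\tilde\psi'(0)|\le\omega\big(1+\sqrt{2k}\big)+2\iota .
$$
Also $\alpha M_2h=O(\omega k/\eta^2)$, and $\omega k/(\eta^2\tau)=O\big(\eta^{-4}\sqrt{k^2\theta/\epsilon}\big)$. For small $c$, integrating the second bound in (11) gives $\tilde\psi'\ge-\tau/2$ on $[0,h]$.

**Conclusion.** In both cases, by (3),
$$
\psi(t)\ge-2\Delta-h\tau/2>-\zeta\qquad(0\le t\le h).\tag{12}
$$
The support function of $\partial_\zeta H(z)$ in direction $v$ is $\inf_{t>0}(H(z+tv)-H(z)+\zeta)/t$ [Roc70, §23]. Since $\gamma$ is the nearest point to $g$, this support function also equals $\langle\gamma,v\rangle=\langle g,v\rangle-b$. Thus
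$$
\inf_{t>0}\frac{\psi(t)+\zeta}{t}=-b<0 .
$$
By (12) the quotient is positive for $t\le h$. By convexity it is at least $\psi(h)/h$ for $t>h$. Hence $\psi(h)\le-bh$, and (12) gives $b\le2\Delta/h+\tau/2$. This is the bound needed in case 3.

In case 2, convexity also gives $\psi(-h)\ge-\psi(h)\ge bh$. Therefore
$$
2bh\le\psi(-h)-\psi(h)\le\tilde\psi(-h)-\tilde\psi(h)+2\Delta\le h\tau+2\Delta .
$$
This contradicts $b>\Delta/h+\tau$, so in case 2 we have $b\le\Delta/h+\tau$.

Finally, $\|\gamma\|\le1$, $\|z-x\|\le3\delta$ and $\zeta\le\delta$ imply $H(y)\ge H(x)+\langle\gamma,y-x\rangle-7\delta$ for all $y$. So $g$ has bias at most $b$. The discarded events have total probability at most $\tau$, and on them the bias is at most 4. Inequality (4) is affine in $(g,b)$, so taking expectations proves cases 2 and 3. ∎

## 6 Discussion and open problems

### 6.1 Arbitrary Lipschitz constants and diameter

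For $L$-Lipschitz functions on a ball of radius $R$, apply the results to $\tilde f(Rx)/(LR)$. The threshold becomes
$$
(1+o(1))\,LR\,\kappa\Big(\frac{\epsilon}{LR}\Big)\sqrt{\frac{2\log N}{d}} .
$$
The normalization of [LR16] is $L=1$ and $R=1/2$. There, for $\epsilon\to0$, the threshold is $(1+o(1))\,\epsilon^2\sqrt{2\log N/d}$.

### 6.2 What remains open

Our sharp constant concerns the branch $\epsilon\gg\theta$. We do not determine the constant for $\epsilon=O(\theta)$, where the $\epsilon/d$ branch takes over.

The query bound is sharp throughout $\epsilon\gg\theta$, but the matching time bound needs the extra conditions of Theorem 3.2(2). Under the condition of Theorem 3.2(3) we lose a factor of 2 in $\Delta$. We do not know whether time and queries have the same threshold in the whole range.

Theorem 3.2 shows that, in the range of Corollary 3.4(a), the ball is asymptotically the hardest of the $\mu$-rounded bodies it contains, provided $\mu\ll1/\epsilon$. For larger $\mu$ we prove no lower bound matching Theorem 3.3.
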